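# THE PRICE OF AN UNKNOWN MARGINAL UNDER ENTROPY CONDITIONS. SHARP ESTIMATES FOR DENSITIES BOUNDED IN $L_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a regression function $f_\rho$ from $m$ examples with bounded outputs. We assume that $f_\rho$ lies in a given uniformly bounded class $W$ and that $\epsilon_n(W,L_p(\rho_X))\le Dn^{-r}$ for some $p\ge2$. The marginal $\rho_X$ is unknown, but its density obeys a given bound in $L_q$, $1<q\le\infty$. We find the exact order of the optimal squared $L_2(\rho_X)$ error in the worst case over $W$. For $p=2$ and bounded densities it is $(m\ln m)^{-r/(1+r)}$, whereas a known marginal allows $m^{-2r/(1+2r)}$. The latter order is attainable without knowing $\rho_X$ if and only if $p\ge4+2/(q-1)$, that is, $p\ge 4$ for bounded densities. We also find the exact order when additional unlabeled points are available. For $p=2$ and bounded densities we drop the assumption $f_\rho\in W$ and show that the optimal expected excess error of estimators with values in $W$ has worst case order $m^{-1/2}+(m\ln m)^{-r/(1+r)}$.

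## 1. Introduction

We work in the setting of learning theory described in [CS]. Let $X=[0,1]^d$, $Y=[-1,1]$, and let $\rho$ be a Borel probability measure on $Z=X\times Y$. Denote by $\rho_X$ its marginal on $X$ and by $f_\rho(x):=E(y|x)$ its regression function. For independent examples $(x_i,y_i)$, $i=1,\dots,m$, with distribution $\rho$, the *error* and the *empirical error* of $f$ are

$$\mathcal E(f):=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_z(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.$$

One has $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2_{L_2(\rho_X)}$. An *estimator* is a rule that assigns a function $f_z$ to the data $z$, with $f_z(x)$ jointly measurable. A *class* $W$ is a nonempty set of Borel functions $X\to Y$. Its entropy number $\epsilon_n$ in a given norm is the infimum of those $\epsilon$ for which $W$ is covered by $2^n$ balls of radius $\epsilon$ centered in $W$.

Entropy in the uniform norm $\mathcal C$ leads to the following estimate (see Theorem 1.5 in [KT2]).

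**Theorem 1.1 [KT1].** *Suppose that $\epsilon_n(W,\mathcal C)\le Dn^{-r}$, $n\ge1$, and $\eta\ge C(D,r)m^{-\frac{2r}{1+2r}}$. There is an estimator, built without knowledge of $\rho_X$, such that whenever $f_\rho\in W$*

$$\mathrm{Prob}\{\|f_z-f_\rho\|^2_{L_2(\rho_X)}>\eta\}\le\exp(-cm\eta). \tag{1.1}$$

Konyagin and Temlyakov [KT2] replaced the assumption of this theorem by the case $p=2$ of the weaker condition

$$\epsilon_n(W,L_p(\rho_X))\le Dn^{-r},\qquad n=1,2,\dots. \tag{1.2}$$

For a general class their estimators minimize $\mathcal E_z$ over a net in $L_2(\rho_X)$, and therefore use $\rho_X$. They avoided this for classes defined through special subspaces, and they pointed out the tradeoff between the generality of the class and independence of $\rho_X$. Our aim is to determine this tradeoff.

We recall what is known. If $\rho_X$ is given, then (1.2) with $p=2$ yields the optimal order $m^{-2r/(1+2r)}$ for all $r>0$ (see [YB] and [T, Chapter 4]). The same order is attainable without $\rho_X$ if the entropy bound holds for all empirical measures [RST]. The procedure of [BM] uses approximate knowledge of the $L_2(\rho_X)$ distance.

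If entropy is controlled only for the true and unknown marginal, learning may be impossible. This was shown in [DKRZ], in answer to a conjecture from [BI]; see [DSS], [HKLM], [DP] for later work. Positive results hold for families of marginals that are totally bounded in variation or have an interior point [KV], and for families in which distances between hypotheses can be estimated [HKLM].

Some restriction on $\rho_X$ is thus necessary. We only bound the size of its density:

$$d\rho_X=\mu\,dx,\qquad \|\mu\|_{L_q(X)}\le B. \tag{1.3}$$

The case $q=\infty$ appears in Section 5 of [KT2]. The density need not be smooth and may vanish on an unknown set. Hence it cannot be estimated uniformly in $L_1$, and (1.2) gives no bound for the entropy of $W$ with respect to the Lebesgue measure. To our knowledge, optimal orders under (1.2), (1.3) have not been found before.

Throughout the paper

$$2\le p<\infty,\quad 1<q\le\infty,\quad r,D>0,\quad B\ge2,\qquad s:=2+\frac1{q-1},$$

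with $s=2$ for $q=\infty$. Let $\mathcal M(W)$ be the set of all $\rho$ satisfying (1.2) and (1.3). Let $\mathcal M_0(W)$ consist of those $\rho\in\mathcal M(W)$ for which $f_\rho$ coincides $\rho_X$-a.e. with an element of $W$. An estimator may depend on $W$ and on all the parameters, but not on $\rho$.

We allow additional unlabeled points, so that the data are

$$z=((x_1,y_1),\dots,(x_m,y_m),x_{m+1},\dots,x_u),\qquad u\ge m\ge3.$$

The usual setting is $u=m$. Define

$$\beta(u):=\min\Big\{1,\big(B^{s-1}(u\ln u)^{-pr}\big)^{\frac1{s+pr}}\Big\},\qquad
\eta(m,u):=\begin{cases}m^{-\frac{2r}{1+2r}}+\beta(u),&p<2s,\\ m^{-\frac{2r}{1+2r}},&p\ge2s.\end{cases}$$

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $p,q,r,D$, with two exceptions: in upper estimates for $p\ge2s$, and in Theorem 1.4 and its proof, they may also depend on $B$.

In Section 2 we prove the following lower estimate.

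**Theorem 1.2.** *For any $u\ge m\ge3$ there is a finite class $W$ such that for every estimator*

$$\sup_{\rho\in\mathcal M_0(W)}\mathrm{Prob}\{\|f_z-f_\rho\|^2_{L_2(\rho_X)}\ge c\,\eta(m,u)\}\ge\frac1{16}.$$

The term $\beta(u)$ is already present for noiseless data. The class in Theorem 1.2 depends on $m$ and $u$. For fixed $B$, Theorem 2.1 gives this term for a single class and all $u$, with a logarithmic loss.

In Sections 3 and 4 we prove the matching upper estimate.

**Theorem 1.3.** *For any class $W$ and any $u\ge m\ge3$ there is an estimator such that for all $\rho\in\mathcal M_0(W)$ and all $\eta\ge C\eta(m,u)$*

$$\mathrm{Prob}\{\|f_z-f_\rho\|^2_{L_2(\rho_X)}\ge\eta\}\le\exp(-cm\eta).$$

Denote

$$R(m,u):=\sup_W\ \inf_{f_z}\ \sup_{\rho\in\mathcal M_0(W)}E\|f_z-f_\rho\|^2_{L_2(\rho_X)}.$$

**Corollary 1.1.** *We have $R(m,u)\asymp\eta(m,u)$. In particular, for fixed $B$*

$$R(m,m)\asymp\begin{cases}(m\ln m)^{-\frac{pr}{s+pr}},&2\le p<2s,\\ m^{-\frac{2r}{1+2r}},&p\ge2s.\end{cases}$$

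Consider bounded densities, so that $s=2$. Then the uniform norm in Theorem 1.1 can be replaced by the $L_4(\rho_X)$ norm, but by no $L_p(\rho_X)$ norm with $2\le p<4$. Under the condition of [KT2], that is for $p=2$, we get

$$R(m,u)\asymp m^{-\frac{2r}{1+2r}}+(u\ln u)^{-\frac r{1+r}}.$$

So, apart from the logarithm, ignorance of $\rho_X$ replaces $r$ by $r/2$ when $u=m$. The loss disappears exactly when $u$ is at least of order $m^{\frac{2+2r}{1+2r}}/\ln m$.

We now drop the assumption $f_\rho\in W$ and look for $f_z\in W$ with $\mathcal E(f_z)$ close to $\inf_W\mathcal E$. Theorems 2.4 and 3.4 of [KT2] use $\rho_X$ to reach accuracy of order $m^{-\min(1/2,\,r/(1+r))}$ with high probability. In Section 5 we show that this exponent is the optimal one for an unknown bounded density.

**Theorem 1.4.** *Let $p=2$, $q=\infty$, $u=m$. For any class $W$ there is an estimator $f_z\in W$ such that*

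$$\sup_{\rho\in\mathcal M(W)}\Big(E\,\mathcal E(f_z)-\inf_{f\in W}\mathcal E(f)\Big)\le C\big(m^{-1/2}+(m\ln m)^{-\frac r{1+r}}\big).$$

*For every $m$ there is a finite class $W$ for which the reverse inequality, with $c$ in place of $C$, holds for all estimators $f_z\in W$.*

Our estimators come from a minimax argument, and we make no claim about computing them. We put a prior on the unknown measure and draw a function from the posterior. The main step is to show that this function is close, *at the sample points*, to a net in the unknown norm. The nets are used only in the analysis.

Several of the tools are known. The minimax theorem was applied to unknown marginals in [DS] and was combined with posterior sampling in [HMK]. The exponential weights of Section 4 are standard (see [Z]). Change of measure by the Hölder inequality is used for generalization bounds in [EGI]. The example in Section 2 borrows its product structure from [DKRZ] and [HKLM]. We confine that structure to a set of small mass and fit it to (1.2), (1.3).

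## 2. Lower estimates

By a *slab* we mean the set of points of $X$ whose first coordinate lies in a given interval. Let $X_0$ be the slab corresponding to $[1/2,1]$, and let $X_1$ be a slab of measure $\tau>0$ disjoint from $X_0$. Take $\gamma\in(0,1)$, $h\in(0,1]$, an integer $K\ge2$, and set

$$k:=[2\gamma u],\qquad N:=4K^{k+1}.$$

Cut $X_1$ into $K^N$ equal slabs and label them by the vectors $\omega\in\{1,\dots,K\}^N$. If $x$ is uniform on $X_1$, then $\omega_1(x),\dots,\omega_N(x)$ are independent and uniform. For $j=1,\dots,N$ define

$$f_j(x):=\begin{cases}h,&x\in X_1,\ \omega_j(x)=1,\\-h,&x\in X_1,\ \omega_j(x)=2,\\0,&\text{otherwise.}\end{cases}$$

The set $G_j:=\{f_j\ne0\}$ has measure $2\tau/K$. Let $\rho_j$ be the measure for which $y=f_j(x)$ and $x$ has the density

$$\mu_j:=2(1-\gamma)\chi_{X_0}+\frac{\gamma K}{2\tau}\chi_{G_j}.$$

**Proposition 2.1.** *For every estimator there is $j$ such that for $\rho=\rho_j$*

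$$\mathrm{Prob}\{\|f_z-f_j\|^2_{L_2(\rho_X)}\ge\gamma h^2/16\}\ge1/16.$$

*Proof.* We may assume that all $u$ points are labeled. Choose $j$ uniformly at random. Given $j$, draw the data and, independently, a point $x_0$ uniform on $G_j$. Put $y_0:=f_j(x_0)$.

Let $I:=\{1\le i\le u:x_i\in X_1\}$. The set $I$ and the examples with $1\le i\le u$, $i\notin I$, are independent of $j$. We condition on them. By Markov's inequality $|I|\le k$ with probability at least $1/2$. Suppose that this is the case.

Let $Q$ be the distribution of $(x_i,y_i)$, $i\in I\cup\{0\}$, under which all the variables are independent, $x_i$ is uniform on $X_1$, and $y_i$ is uniform on $\{-h,h\}$. For given $j$, the true distribution of these pairs has the density

$$L_j=\prod_{i\in I\cup\{0\}}K\chi_{\{f_j(x_i)=y_i\}}$$

with respect to $Q$. We have $E_QL_j=1$, $E_QL_j^2=K^{|I|+1}$, and $E_QL_jL_l=1$ for $l\ne j$. Therefore

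$$E_Q\Big(\frac1N\sum_jL_j-1\Big)^2\le\frac{K^{k+1}}N=\frac14.$$

Hence the true distribution, averaged over $j$, differs from $Q$ by at most $1/4$ on every event.

Under $Q$ the event $y_0f_z(x_0)\le0$ has probability at least $1/2$. Its true unconditional probability is therefore at least $1/8$. Let $\zeta\in[0,1]$ be its conditional probability given $j$ and $z$. Since $E\zeta\ge1/8$, we have $\zeta\ge1/16$ with probability at least $1/16$. It remains to note that $\|f_z-f_j\|^2_{L_2(\rho_X)}\ge\gamma h^2\zeta$. ∎

*Proof of Theorem 1.2.* It suffices to give a class for each term of $\eta(m,u)$. We begin with $\beta(u)$. Take $\tau=1/2$ and

$$\Lambda:=\min\{(B/2)^{s-1},(u\ln u)^{pr}\}\ge1,$$

and set

$$\gamma:=\frac12\big(\Lambda(u\ln u)^{-pr}\big)^{\frac1{s+pr}},\qquad K:=[\Lambda\gamma^{1-s}],\qquad W:=\{0,f_1,\dots,f_N\}. \tag{2.1}$$

Then $\gamma\ge c\beta(u)$ and

$$\Lambda\le2\tau(B/2)^{s-1},\qquad \gamma\le1/2,\qquad K\ge2,\qquad\ln K\le C\ln u,\qquad\gamma u\ge c. \tag{2.2}$$

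Let us check (1.3). Since $1-1/q=1/(s-1)$, the second summand of $\mu_j$ has $L_q$ norm

$$\gamma\Big(\frac K{2\tau}\Big)^{\frac1{s-1}}\le\Big(\frac\Lambda{2\tau}\Big)^{\frac1{s-1}}\le\frac B2.$$

Thus $\|\mu_j\|_q^q\le2^{q-1}+(B/2)^q\le B^q$ for $q<\infty$, and $\|\mu_j\|_\infty\le B$ for $q=\infty$.

Let us check (1.2). By (2.2), $\log_2(N+1)\le n_*:=C\gamma u\ln u$. So $\epsilon_n=0$ for $n\ge n_*$. For $1\le n<n_*$ we use the net $\{0,f_j\}$. If $l\ne j$, then by independence of $\omega_l$ and $\omega_j$ and by (2.1)

$$\int_X|f_l|^p\mu_j\,dx=\frac{2\gamma h^p}K\le\frac{4h^p\gamma^s}\Lambda\le4h^p(\gamma u\ln u)^{-pr}\le Ch^pn_*^{-pr}.$$

Hence (1.2) holds for a sufficiently small $h=h(p,q,r,D)$. All $\rho_j$ then belong to $\mathcal M_0(W)$, and Proposition 2.1 gives the estimate $c\beta(u)$.

The other term is given by the classical argument of Assouad (see [Ts]). Let $n$ be the least integer not less than $m^{1/(1+2r)}$, and let $h:=\frac14\min(1,D)n^{-r}$. Cut $X$ into $n$ equal slabs, and let $W$ consist of the $2^n$ functions that equal $h$ or $-h$ on each slab. Take $\mu=1$ and $y\in\{-1,1\}$. Conditions (1.2) and (1.3) hold.

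If two functions from $W$ differ on one slab, then the Kullback–Leibler divergence between the corresponding distributions of $z$ is at most $5mh^2/n<1/2$. By Pinsker's inequality these distributions differ by at most $1/2$ on every event. Let $f_\rho$ be uniform on $W$, and let $\zeta$ be the measure of $\{x:f_z(x)f_\rho(x)\le0\}$. It follows that $E\zeta\ge1/4$. Consequently $\|f_z-f_\rho\|^2_{L_2(\rho_X)}\ge h^2\zeta\ge h^2/8$ with probability at least $1/8$. ∎

**Theorem 2.1.** *There is a countable class $W$, independent of $m$ and $u$, such that for all $u\ge m\ge3$ and every estimator*

$$\sup_{\rho\in\mathcal M_0(W)}\mathrm{Prob}\Big\{\|f_z-f_\rho\|^2_{L_2(\rho_X)}\ge c\,u^{-\frac{pr}{s+pr}}(\ln u)^{-1}\Big\}\ge\frac1{16}.$$

*Proof.* Choose disjoint slabs outside $X_0$ of measures $\tau_\nu:=1/(2\nu(\nu+1))$, $\nu\ge1$. On the slab number $\nu$ use the construction (2.1) with sample size $2^\nu$ and $\Lambda:=2\tau_\nu$. The relations (2.2) hold for $\nu\ge\nu_0(p,q,r)$. Since $s\ge2$, we have $\gamma\ge c\,2^{-\nu pr/(s+pr)}\nu^{-1}$.

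Let $W$ be the union of these classes over $\nu\ge\nu_0$. With respect to a measure from the construction number $\nu$, all functions from the other constructions vanish a.e. So (1.2) holds for $W$. It remains to apply Proposition 2.1 with the least $\nu\ge\nu_0$ such that $2^\nu\ge u$. ∎

## 3. Approximation at the sample points

Proposition 2.1 of [KT2] shows that a function chosen after seeing the data may be small in $L_2(\rho_X)$ and large at every sample point, even if the class has very small entropy. We show that a function drawn from a posterior distribution behaves better.

Let $\Theta$ be a finite set with a probability distribution $\pi$. Let $\mu_j$, $j\in\Theta$, be probability densities with $\|\mu_j\|_q\le B$. We write $\|\cdot\|_{t,j}$ for the norm of $L_t(\mu_jdx)$. Draw $\theta$ from $\pi$. Given $\theta$, draw independent points $\mathbf x=(x_1,\dots,x_u)$ with density $\mu_\theta$. The posterior distribution is

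$$\pi(j|\mathbf x):=\frac{\pi(j)\prod_i\mu_j(x_i)}{\sum_k\pi(k)\prod_i\mu_k(x_i)}.$$

We set it equal to $\pi(j)$ if the denominator vanishes. Finally, draw $\theta'$ from $\pi(\cdot|\mathbf x)$. Given $\mathbf x$, the indices $\theta$ and $\theta'$ are independent and identically distributed. The law of $(\theta,\theta',\mathbf x)$ is invariant under permutations of the points.

**Lemma 3.1.** *Let $\psi_{j,k}\ge0$ and $\|\psi_{j,k}\|_{s,j}\le\delta$ for all $j,k\in\Theta$. Then for every $I\subset\{1,\dots,u\}$*

$$E\prod_{i\in I}\psi_{\theta,\theta'}(x_i)\le(B^{1-1/s}\delta)^{|I|}. \tag{3.1}$$

*If in addition $\psi_{j,k}\le4$, then*

$$E\exp\Big(\frac14\sum_{i=1}^u\psi_{\theta,\theta'}(x_i)\Big)\le\exp(uB^{1-1/s}\delta). \tag{3.2}$$

*The same holds with any probability space in place of $(X,dx)$.*

*Proof.* First let $u=1$, $I=\{1\}$. Denote $\bar\mu:=\sum_k\pi(k)\mu_k$. The left side of (3.1) is the integral of $\psi_{j,k}\cdot\mu_k/\bar\mu$ against the probability measure $\pi(j)\pi(k)\mu_j(x)dx$. The exponent conjugate to $s$ is $2-1/q$. By the Hölder inequality the integral is at most $\delta J^{1-1/s}$, where

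$$J:=\int_{\bar\mu>0}\bar\mu^{-1+1/q}\sum_k\pi(k)\mu_k^{2-1/q}\,dx.$$

For $q=\infty$ it is clear that $J\le B$. For $q<\infty$ the Hölder inequality gives

$$\sum_k\pi(k)\,\mu_k\cdot\mu_k^{1-1/q}\le\Big(\sum_k\pi(k)\mu_k^q\Big)^{1/q}\bar\mu^{1-1/q}.$$

Hence $J\le\int(\sum_k\pi(k)\mu_k^q)^{1/q}dx\le B$.

In the general case we condition on $x_i$, $i\notin I$. The conditional law of $\theta$, $(x_i)_{i\in I}$, $\theta'$ is of the form just considered, with a single observation in $X^I$. The prior is now the posterior given $x_i$, $i\notin I$. The densities $\prod_{i\in I}\mu_j(x_i)$ have $L_q$ norms at most $B^{|I|}$. The functions $\prod_{i\in I}\psi_{j,k}(x_i)$ have the corresponding $L_s$ norms at most $\delta^{|I|}$. The bound for a single observation does not depend on the prior, so (3.1) follows.

To get (3.2), use $e^{\psi/4}\le1+\psi$ for $0\le\psi\le4$, expand the product over $i$, and apply (3.1) to each term. ∎

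**Lemma 3.2.** *Let $x_1,\dots,x_u$ be independent and identically distributed. Let $\Psi$ be a set of at most $2^n$ functions with $0\le\psi\le4$ and $E\psi(x_1)\le\delta$. Then for $t\ge1$*

$$E\exp\Big(\frac14\max_{\psi\in\Psi}\sum_{i=1}^u\psi(x_i)\Big)\le\exp\Big(\frac{n+e^tu\delta}t\Big).$$

*Proof.* By convexity $e^{t\psi/4}\le1+e^t\psi$. Replacing the maximum by a sum, we see that the $t$-th moment of the variable on the left is at most $2^n\exp(e^tu\delta)$. ∎

Suppose now that every $\mu_j$ satisfies (1.2). For each real $n>0$ we fix a map $A_j^n:W\to W$ that takes at most $2^n$ values and satisfies

$$\|f-A_j^nf\|_{p,j}\le Cn^{-r},\qquad f\in W. \tag{3.3}$$

For $n<1$ a constant map will do. Let functions $f_j\in W$, $j\in\Theta$, be given. Until the end of Section 4 we denote

$$n_0:=m^{\frac1{1+2r}},\qquad\eta_0:=\eta(m,u).$$

Thus $n_0^{-2r}=n_0/m\le\eta_0$.

**Theorem 3.1.** *There are maps $A_j:W\to W$, $j\in\Theta$, each with at most $2^{n_0}$ values, such that*

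$$\|f-A_jf\|^2_{2,j}\le C\eta_0,\qquad f\in W, \tag{3.4}$$

*and the sums $S(j,k):=\sum_{i=1}^m(f_k-A_jf_k)^2(x_i)$ satisfy*

$$E\exp(S(\theta,\theta')/72)\le\exp(Cm\eta_0). \tag{3.5}$$

*Proof.* Denote $v_i:=(f_{\theta'}-A_\theta f_{\theta'})^2(x_i)$ and $\Sigma:=\sum_{i=1}^uv_i$. We first choose $A_j$ satisfying (3.4) and

$$E\exp(\Sigma/36)\le\exp(Cu\eta_0). \tag{3.6}$$

If $p\ge2s$, take $A_j:=A_j^{n_0}$. Then $\|(f-A_jf)^2\|_{s,j}\le Cn_0^{-2r}$, and (3.6) follows from (3.2).

Let $p<2s$. If $\beta:=\beta(u)$ equals $1$, then any constant map works. Suppose that $\beta<1$ and set

$$n_1:=u\beta,\qquad n_2:=u\beta\ln u.$$

By the definition of $\beta$,

$$B^{1-1/s}n_2^{-pr/s}=\beta. \tag{3.7}$$

Let $\kappa:=2s/p-1>0$. Since $p\ge2$, we have $2(s-1)/p\ge\kappa$. Therefore

$$n_2^{-2r}=\beta^{2s/p}B^{-2(s-1)/p}\le\beta(\beta/B)^\kappa\le\beta(u\ln u)^{-\frac{\kappa pr}{s+pr}}.$$

Consequently, with $\alpha:=\kappa pr/(2(s+pr))$,

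$$n_2^{-2r}\le n_1^{-2r}\le C\beta u^{-\alpha}. \tag{3.8}$$

Define $A_j:=A_j^{n_0}A_j^{n_1}A_j^{n_2}$. Then (3.4) follows from (3.3) and (3.8). Put

$$g_3:=f_{\theta'},\qquad g_l:=A_\theta^{n_l}g_{l+1},\qquad\Sigma_l:=\sum_{i=1}^u(g_{l+1}-g_l)^2(x_i),\qquad l=2,1,0.$$

We estimate the three sums separately.

Functions from $W$ are bounded by $1$, so

$$\|(f-A_j^{n_2}f)^2\|_{s,j}\le\big(2^{2s-p}\|f-A_j^{n_2}f\|_{p,j}^p\big)^{1/s}\le Cn_2^{-pr/s}.$$

By (3.2) and (3.7), $Ee^{\Sigma_2/4}\le e^{Cu\beta}$.

Given $\theta$, the points are independent, and $(g_2-g_1)^2$ belongs to a fixed set of at most $2^{n_2}$ functions with means at most $Cn_1^{-2r}$. Lemma 3.2 with $t=1+\alpha\ln u$ and (3.8) give $Ee^{\Sigma_1/4}\le e^{Cu\beta}$. This step is responsible for the logarithm in $\beta(u)$.

Similarly, $(g_1-g_0)^2$ belongs to a set of at most $2^{n_1}$ functions with means at most $Cn_0^{-2r}$. Lemma 3.2 with $t=1$ gives $Ee^{\Sigma_0/4}\le e^{Cu\eta_0}$.

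Since $\Sigma\le3(\Sigma_0+\Sigma_1+\Sigma_2)$, the Hölder inequality yields (3.6).

It remains to pass from $u$ points to $m$ points. The variables $v_i\in[0,4]$ are exchangeable. By Maclaurin's inequality, the average of the products of $m$ out of $u$ positive numbers is at most the $m$-th power of their mean. Hence

$$E\prod_{i=1}^me^{v_i/72}\le E\Big(\frac1u\sum_{i=1}^ue^{v_i/72}\Big)^m\le E\Big(1+\frac\Sigma{36u}\Big)^m\le\big(Ee^{\Sigma/36}\big)^{m/u}.$$

Together with (3.6) this proves (3.5). ∎

## 4. The case $f_\rho\in W$

We first build an estimator that is good on average with respect to a given prior. Let $\rho_j\in\mathcal M_0(W)$, $j\in\Theta$, be finitely many measures with marginal densities $\mu_j$ and regression functions $f_j\in W$. Draw $\theta$ from $\pi$ and the data from $\rho_\theta$. As before, $\theta'$ is drawn from $\pi(\cdot|\mathbf x)$, without using the labels. Define

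$$f_z:=\frac{\sum_k\pi(k|\mathbf x)\exp(-m\mathcal E_z(f_k)/4)\,f_k}{\sum_k\pi(k|\mathbf x)\exp(-m\mathcal E_z(f_k)/4)}. \tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the estimator (4.1) satisfies*

$$E\exp\big(c_0m\|f_z-f_\theta\|^2_{2,\theta}\big)\le\exp(Cm\eta_0).$$

*The constant $C$ does not depend on $\Theta$, $\pi$, or the measures $\rho_j$.*

*Proof.* Denote

$$\Delta(j,k):=\sum_{i=1}^m(f_j-f_k)^2(x_i),\qquad F(k):=m\|f_k-f_\theta\|^2_{2,\theta},$$

$$\ell(k):=m(\mathcal E_z(f_k)-\mathcal E_z(f_\theta))=\Delta(\theta,k)-2\sum_{i=1}^m\xi_i\,(f_k-f_\theta)(x_i),$$

where $\xi_i:=y_i-f_\theta(x_i)$. Let $E_y$ be the conditional expectation given $\theta,\theta',\mathbf x$. Under it the $\xi_i$ are independent, have mean zero, and range over intervals of length $2$. Hoeffding's inequality $E_ye^{t\xi_i}\le e^{t^2/2}$ gives

$$E_ye^{-\ell(k)/4}\le e^{-\Delta(\theta,k)/8},\qquad E_ye^{\ell(k)/4}\le e^{3\Delta(\theta,k)/8}. \tag{4.2}$$

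Let $b:=1/1152$ and

$$U:=\sum_k\pi(k|\mathbf x)e^{bF(k)-\ell(k)/4},\qquad V:=\sum_k\pi(k|\mathbf x)e^{-\ell(k)/4}.$$

By Jensen's inequality

$$bm\|f_z-f_\theta\|^2_{2,\theta}\le\ln(U/V). \tag{4.3}$$

We begin with $U$. By (4.2) and $8b\le1/8$,

$$EU\le E\exp\big(bF(\theta')-8b\Delta(\theta,\theta')\big).$$

Take $A_j$ from Theorem 3.1, and put $\varphi:=A_\theta f_{\theta'}-f_\theta$, $S:=S(\theta,\theta')$. Then

$$F(\theta')\le2m\|\varphi\|^2_{2,\theta}+Cm\eta_0,\qquad\Delta(\theta,\theta')\ge\frac12\sum_{i=1}^m\varphi^2(x_i)-S.$$

So the exponent above is at most $Cm\eta_0+8bS+T(\varphi)/2$, where

$$T(\varphi):=4bm\|\varphi\|^2_{2,\theta}-8b\sum_{i=1}^m\varphi^2(x_i).$$

For fixed $\theta$ and a fixed function $\varphi$ with $|\varphi|\le2$, the inequality $e^{-t}\le1-t/2$, $0\le t\le1$, shows that $e^{T(\varphi)}$ has expectation at most $1$. Given $\theta$, our $\varphi$ takes at most $2^{n_0}$ values. By the Cauchy–Schwarz inequality, (3.5), and $16b=1/72$, we obtain

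$$EU\le e^{Cm\eta_0}\big(Ee^{16bS}\big)^{1/2}2^{n_0/2}\le e^{Cm\eta_0}. \tag{4.4}$$

We proceed to $V$. Denote $V_0(j):=\sum_k\pi(k|\mathbf x)e^{-\Delta(j,k)/2}$. By the Cauchy–Schwarz inequality

$$V_0(\theta)^2\le V\sum_k\pi(k|\mathbf x)e^{\ell(k)/4-\Delta(\theta,k)}.$$

By (4.2), the expectation $E_y$ of the last sum is at most $V_0(\theta)$. Thus

$$E_yV^{-1}\le V_0(\theta)^{-1}. \tag{4.5}$$

Fix $\mathbf x$ and $l\in\Theta$. Split the indices $j\in\Theta$ into at most $2^{n_0}$ groups according to the value of $A_lf_j$. If $j$ and $k$ lie in the same group $G$, then $\Delta(j,k)\le2S(l,j)+2S(l,k)$. Hence

$$V_0(j)\ge e^{-S(l,j)}\sum_{k\in G}\pi(k|\mathbf x)e^{-S(l,k)},\qquad j\in G.$$

It follows that

$$\sum_j\pi(j|\mathbf x)e^{-2S(l,j)}V_0(j)^{-1}\le2^{n_0},$$

because each group contributes at most $1$. We take $l=\theta'$ and use the conditional independence of $\theta$ and $\theta'$ given $\mathbf x$. With $S':=S(\theta',\theta)$, we get from (4.5)

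$$E\big(e^{-2S'}V^{-1}\big)\le2^{n_0}. \tag{4.6}$$

The right side of (4.3) equals

$$\ln U+\ln\big(e^{-2S'}V^{-1}\big)+2S'.$$

The variable $S'$ has the same distribution as $S$. By (4.4), (4.6), and (3.5), each of the three summands $\zeta$ satisfies $Ee^{\zeta/144}\le e^{Cm\eta_0}$. The Hölder inequality now gives the theorem with $c_0=b/432$. ∎

To remove the prior we use the following form of the minimax theorem (see [F]).

**Lemma 4.1.** *Let $\mathcal K$ be a nonempty bounded closed convex subset of a Hilbert space, and let $\{R_\rho\}$ be a family of continuous convex functions on $\mathcal K$. Suppose that every finite convex combination of these functions takes a value less than $a$. Then there is $\phi\in\mathcal K$ such that $R_\rho(\phi)\le a$ for all $\rho$.*

*Proof.* The sets $\{R_\rho\le a\}$ are weakly compact. If they have no common point, then finitely many of them, corresponding to $R_1,\dots,R_N$, have no common point. The convex set

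$$\{v\in\mathbb R^N:\ \text{for some }\phi\in\mathcal K,\ v_j\ge R_j(\phi)\text{ for all }j\}$$

is then disjoint from $(-\infty,a]^N$. A separating functional has nonnegative coefficients $\pi(j)$, and we may assume that their sum is $1$. This gives $\sum_j\pi(j)R_j\ge a$ on $\mathcal K$, a contradiction. ∎

*Proof of Theorem 1.3.* Consider first the measures $\rho\in\mathcal M_0(W)$ with $y\in\{-1,1\}$. The data lie in $\Omega:=X^u\times\{-1,1\}^m$, which we equip with the uniform measure. Let

$$\mathcal K:=\{\phi\in L_2(\Omega\times X):|\phi|\le1\},\qquad R_\rho(\phi):=E\exp\big(c_0m\|\phi(z,\cdot)-f_\rho\|^2_{L_2(\rho_X)}\big).$$

These functions are well defined, since $\rho_X$ and the law of $z$ are absolutely continuous. They are convex. They are continuous by dominated convergence along a.e. convergent subsequences. By Theorem 4.1 and Lemma 4.1 there is a Borel function $\phi$, $|\phi|\le 1$, such that for all these $\rho$

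$$R_\rho(\phi)\le2\exp(Cm\eta_0). \tag{4.7}$$

For a general $\rho\in\mathcal M_0(W)$, replace the labels $y_i$ by conditionally independent signs with means $y_i$. This changes neither the marginal nor the regression function. Let $\tilde z$ be the new data, and let $f_z$ be the average of $\phi(\tilde z,\cdot)$ over the signs. By Jensen's inequality the bound (4.7) holds for $f_z$. Therefore

$$\mathrm{Prob}\{\|f_z-f_\rho\|^2_{L_2(\rho_X)}\ge\eta\}\le2\exp(Cm\eta_0-c_0m\eta).$$

Since $m\eta_0\ge1$, the theorem follows. ∎

Integrating this estimate over $\eta$ and using Theorem 1.2, we obtain Corollary 1.1.

## 5. The case of an arbitrary regression function

In this section $p=2$, $q=\infty$, $s=2$, $u=m$. We denote

$$\beta:=(m\ln m)^{-\frac r{1+r}},\qquad\eta_1:=m^{-1/2}+\beta.$$

We need two auxiliary statements. The first one only supplies compactness; the size of the set $W_0$ will play no role.

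**Lemma 5.1.** *For every $\delta>0$ there is a finite set $W_0\subset W$ that is a $\delta$-net of $W$ in $L_2(\rho_X)$ for all $\rho\in\mathcal M(W)$ simultaneously.*

*Proof.* Let $\mathcal P$ be the set of marginal densities of measures from $\mathcal M(W)$. The supremum of $\int\max(\mu_1,\dots,\mu_k)dx$ over finite subsets of $\mathcal P$ is at most $B$. Choose $\nu=\max(\mu_1,\dots,\mu_k)$ whose integral is within $\delta^2/8$ of this supremum. Then $\int(\mu-\nu)_+dx\le\delta^2/8$ for every $\mu\in\mathcal P$. So for $f,g\in W$

$$\int(f-g)^2\mu\,dx\le\sum_{i=1}^k\int(f-g)^2\mu_i\,dx+\frac{\delta^2}2.$$

The class $W$ is totally bounded in each $L_2(\mu_idx)$, and hence in $L_2((\mu_1+\dots+\mu_k)dx)$. A finite $(\delta/2)$-net in the latter space is the required set. ∎

The second statement is a standard maximal inequality.

**Lemma 5.2.** *Let $\Psi$ be a set of at most $2^n$ functions on $Z$ with $|\psi|\le4$ and $E\psi^2\le\sigma^2$. Then for every $t>0$*

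$$E\max_{\psi\in\Psi}\Big(E\psi-\frac1m\sum_{i=1}^m\psi(x_i,y_i)\Big)\le\frac n{tm}+te^{4t}\sigma^2. \tag{5.1}$$

*In particular, the left side is at most $C(n/m+\sigma(n/m)^{1/2})$.*

*Proof.* The inequality $e^{-t\psi}\le1-t\psi+t^2e^{4t}\psi^2$ gives $Ee^{t(E\psi-\psi)}\le\exp(t^2e^{4t}\sigma^2)$. Apply Jensen's inequality to the exponential of $tm$ times the maximum, and replace the maximum by a sum. This proves (5.1). For the last claim take $t=\min(1,\sigma^{-1}(n/m)^{1/2})$. ∎

*Proof of Theorem 1.4.* We begin with the upper estimate. For $f,g\in W$ we have

$$|(f(x)-y)^2-(g(x)-y)^2|\le4|f(x)-g(x)|. \tag{5.2}$$

By Lemma 5.1 there is a finite $W_0\subset W$ such that $\min_{W_0}\mathcal E\le\inf_W\mathcal E+\eta_1$ for all $\rho\in\mathcal M(W)$. We first construct a randomized estimator with values in $W_0$. The excess error depends on $\rho$ only through $\rho_X$ and $f_\rho$. Replacing the labels by random signs as in Section 4, we may therefore assume that $y\in\{-1,1\}$.

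Take finitely many measures $\rho_j\in\mathcal M(W)$ of this kind and a prior $\pi$. Let $\mathcal E_j$ be the error with respect to $\rho_j$, and let $f_j$ minimize $\mathcal E_j$ over $W_0$. Draw $\theta$ from $\pi$ and $z$ from $\rho_\theta$. This time we draw $\theta'$ from the posterior given *all* of $z$, and we output $f_{\theta'}$. The measures $\rho_j$ have densities at most $2B$ with respect to the uniform measure on $X\times\{-1,1\}$. So Lemma 3.1 applies on this space.

The pairs $(z,\theta)$ and $(z,\theta')$ have the same distribution. Hence $E\,\mathcal E_z(f_{\theta'})=E\,\mathcal E_z(f_\theta)=E\,\mathcal E_\theta(f_\theta)$. In terms of the defect function $L_z(f):=\mathcal E_\theta(f)-\mathcal E_z(f)$ this means that

$$E\big(\mathcal E_\theta(f_{\theta'})-\mathcal E_\theta(f_\theta)\big)=EL_z(f_{\theta'}). \tag{5.3}$$

Let $n_1:=m\beta$ and $n_2:=m\beta\ln m$, so that $n_2^{-r}=\beta$. Let $J\ge0$ be the least integer with $2^J\ge n_1$. Using the maps from (3.3), we form a chain of the kind used in Section 2 of [KT2]:

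$$g:=A_\theta^{n_2}f_{\theta'},\qquad g_J:=A_\theta^{2^J}g,\qquad g_l:=A_\theta^{2^l}g_{l+1},\quad0\le l<J.$$

By (5.2), (3.3), and (3.1) with $|I|=1$,

$$E|L_z(f_{\theta'})-L_z(g)|\le C\big(1+(2B)^{1/2}\big)n_2^{-r}\le C\beta. \tag{5.4}$$

For the other links we condition on $\theta$ and apply Lemma 5.2 to the differences of squared losses.

The pair $(g,g_J)$ takes at most $2^{n_2}$ values, and we may take $\sigma^2=Cn_1^{-2r}=C\beta^2(\ln m)^{2r}$. We use (5.1) with $t=\frac18\ln(1/\beta)$, which is of order $\ln m$. This gives

$$E(L_z(g)-L_z(g_J))\le C\beta+C\beta^{3/2}(\ln m)^{2r+1}\le C\beta. \tag{5.5}$$

The pair $(g_{l+1},g_l)$ takes at most $2^{2^{l+1}}$ values, with $\sigma=C2^{-lr}$. The function $g_0$ takes at most two values. By the last claim of Lemma 5.2,

$$EL_z(g_J)\le Cm^{-1/2}+C\sum_{0\le l<J}\Big(\frac{2^l}m+\frac{2^{l(1/2-r)}}{m^{1/2}}\Big). \tag{5.6}$$

Here $2^l<n_1\le m$. The first terms in the sum add up to at most $2\beta$. The second terms add up to at most $Cm^{-1/2}$ if $r>1/2$, and to at most $Cm^{-r}\ln m\le C\beta$ if $r\le1/2$.

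By (5.3)–(5.6), the expected excess error, averaged over $\pi$, is at most $C\eta_1$. We apply Lemma 4.1 to the set $\mathcal K\subset L_2(\Omega;\mathbb R^{W_0})$ of maps from $\Omega$ to the probability vectors on $W_0$. The expected excess error under $\rho$ is a continuous affine function on $\mathcal K$. We obtain one randomized estimator whose expected excess error is at most $C\eta_1$ for all $\rho\in\mathcal M(W)$.

We now remove the randomization; we may assume $m\ge4$. Apply the randomized estimator to the first $m-1$ examples, and realize its random choice by partitioning $[0,1]$ into intervals of the prescribed lengths. Use the first coordinate of $x_m$ in place of a uniform random number. It is independent of the other examples and has density at most $B$. The excess error of an element of $W$ is nonnegative, so its expectation grows by a factor of at most $B$. This proves the upper estimate.

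For the lower estimate, the term $\beta$ is provided by Theorem 1.2, since $\inf_W\mathcal E=\mathcal E(f_\rho)$ for $\rho\in\mathcal M_0(W)$. The term $m^{-1/2}$ comes from the usual two point example. Let $W$ consist of the constants $1$ and $-1$. Take $\mu=1$, $y\in\{-1,1\}$, and $f_\rho\equiv h$ or $f_\rho\equiv-h$ with $h=\frac14m^{-1/2}$. Both measures belong to $\mathcal M(W)$. The Kullback–Leibler divergence between the two distributions of $z$ is at most $5mh^2<1/2$. So, for one of the two measures, an estimator $f_z\in W$ picks the wrong constant with probability at least $1/4$. The wrong constant has excess error $4h=m^{-1/2}$. This completes the proof of Theorem 1.4. ∎
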